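# Tight Separation Thresholds for Clustering Small Groups among Many Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of clustering a separated mixture of identity-covariance Gaussians when adversarial outliers outweigh the smallest group by a factor $\kappa$. A short list containing an estimate of every mean is known to be computable at separation $O(\sqrt{\log 1/w})$, where $w$ is the minimum weight, whatever the value of $\kappa$. We show that a single partition of the data costs more, even if it may have any number of cells. To give each group its own cell with probability $0.9$, separation of order $\sqrt{\log 1/w}+\log\kappa/\sqrt{\log\log\kappa}$ is necessary and sufficient. To do so for all groups at once, the order is $\sqrt{\log 1/w}+\sqrt\kappa$. Both thresholds follow from matching bounds on the probability of losing one of $s$ given groups. The upper bounds are attained by one polynomial-time procedure that converts a list of means into a partition.

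## 1 Introduction

When data comes from several subpopulations, one usually wants two things: the means of the groups and the groups themselves. For well-separated Gaussian groups these goals are interchangeable. A clustering gives the means by averaging, and the means give a clustering by nearest-mean assignment. Robust versions of both steps work as long as the outliers are much fewer than the smallest group [2, 3].

Dmitriev et al. [1] considered outliers that are more numerous. Suppose that each of $k$ groups has weight at least $w$ and that the outlier fraction $\varepsilon$ is as large as $\kappa w$. The outliers can then imitate $\kappa$ groups, so the output must be a list. They show that a list of size $k+O(\kappa)$ can approximate every mean at separation $O(\sqrt{\log 1/w})$. Their algorithm does not return a partition: its intermediate sets may overlap, and one of them may hold many groups. Yet a partition is what one expects from $k$-means and DBSCAN, the methods it is compared with. This leads to our question:

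> *How far apart must the groups be for a single partition to keep them whole and separate, when outliers outnumber them?*

We allow extra cells and do not care where the outliers go. Even so, the list does not answer the question. Several list elements may lie near one group, so nearest-element assignment can split it. Merging nearby elements can join two groups, because the outliers can build a bridge between them.

For intuition, let $\Delta$ be the separation. With mass $O(\Delta w)$, the adversary can hide two groups inside a uniform rod of length $2\Delta$. The rod must be cut somewhere, and the cut hits a group with probability about $1/\Delta$. The adversary can afford about $\kappa/\Delta$ rods, which suggests that some group is lost unless $\Delta\gtrsim\sqrt\kappa$. Against one given group, a high-dimensional construction does more damage than a rod.

**Contributions.** We determine the required separation up to constant factors (Table 1). Our algorithm uses the list learner as a black box and runs in polynomial time given the list. Our lower bounds hold for randomized algorithms with unlimited samples and time.

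| Goal (with probability $0.9$) | Best prior work | Ours | Inf.-theor. lower bound |
|---|---|---|---|
| All groups, $\varepsilon\ll w$ | $O(\lambda)$, see [2] | $O(\lambda)$ | $\Omega(\lambda)$ |
| Each group, $\varepsilon\le\kappa w$ | means only [1] | $O\big(\lambda+\frac{\log\kappa}{\sqrt{\log\log\kappa}}\big)$ | matching, Cor. 3.4 |
| All groups, $\varepsilon\le\kappa w$ | means only [1] | $O(\lambda+\sqrt\kappa)$ | matching, Cor. 3.4 |

*Table 1: Separation needed for clustering. Here $\lambda=\sqrt{\log 1/w}$.*

For example, take $k$ groups of comparable weight and a constant fraction of outliers. The means can be listed at separation $\sqrt{\log k}$. Protecting each individual group takes $\log k/\sqrt{\log\log k}$. Protecting all of them takes $\sqrt k$, which is the separation needed for arbitrary bounded-covariance groups when outliers are few [3, 4].

## 2 Settings

Logarithms are natural, $\lesssim$ and $\asymp$ hide universal constants, and $B(x,t)$ is a closed Euclidean ball. For a random vector, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. Running times count real arithmetic operations.

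### 2.1 Clustering under adversarial corruptions

We use the Gaussian case of the model in [1]. Samples are drawn i.i.d. from
$$\mathcal X=\sum_{i=1}^k w_iP_i+\varepsilon Q,\qquad P_i=\mathcal N(\mu_i,I_d),\tag{2.1}$$
where $w_i\ge w$, $\varepsilon\le\kappa w$, and $\|\mu_i-\mu_j\|\ge\Delta$ for $i\neq j$. The distribution $Q$ is arbitrary and may depend on the inlier mixture. Throughout, $w\le1/2$ and $\kappa\ge3$.

**Definition 2.1.** A *clustering* is a countable Borel partition of $\mathbb R^d$. It *recovers* group $i$ if some cell $A$ satisfies
$$P_i(A)\ge0.9\qquad\text{and}\qquad\sum_{j\ne i}w_jP_j(A)\le0.1\,w_i.$$
Otherwise group $i$ is *lost*.

For $s\in\{1,2,\dots,\infty\}$, define
$$p_s(w,\kappa,\Delta)=\inf_{\text{algorithms}}\ \sup_{\text{instances of (2.1)}}\ \max_{I\subseteq[k],\,|I|\le s}\ \mathbb P(\text{some group in } I\text{ is lost}).$$
The supremum includes all $d$ and $k$. The algorithm knows $d,k,w,\kappa,\Delta$, may be randomized, and may use any number of samples. Thus $p_1$ measures the guarantee for each individual group and $p_\infty$ the guarantee for all groups at once.

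### 2.2 List-decodable mixture learning

**Definition 2.2.** A set $L\subset\mathbb R^d$ is an *$(r,\kappa)$-list* if $|L|\le k+\kappa$ and each $\mu_i$ is within distance $r$ of some $c_i\in L$. We fix such a $c_i$ and call it the *representative* of group $i$.

**Fact 2.3** ([1, Theorem 3.3], with the base learners of their Corollary 3.4). *Let $t$ be even and $\Delta\gtrsim\sqrt t\,w^{-4/t}$. With $(d/w)^{O(t)}$ samples and time one can compute, with probability at least $0.99$, an $(r,O(\kappa))$-list with $r=O(\min_{1\le t'\le t}\sqrt{t'}\kappa^{1/t'})$. In particular, for $\kappa\le1/w$ and $t\asymp\log1/w$, separation $O(\sqrt{\log1/w})$ gives $r=O(\sqrt{\log\kappa})$.*

## 3 Main results

### 3.1 Upper bounds for clustering

Two quantities appear in our bound:
$$b=1+\sqrt{\frac{500\log\kappa}{\log(\Delta/r)}}\qquad\text{and}\qquad H=\frac{8400\,\kappa b}{\Delta}.\tag{3.1}$$
The algorithm shrinks each group to radius $b$, and $H$ bounds the number of places where it has to cut.

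**Theorem 3.1.** *There are universal constants $C_1,C$ such that the following holds. Let $L$ be an $(r,\kappa)$-list for (2.1), where $r\ge\sqrt{\log\kappa}$ and $\Delta\ge C_1(r+\sqrt{\log1/w})$, and let $\beta\in(0,1)$. Algorithm 1 draws $O(w^{-1}\log\frac1{w\beta})$ samples and outputs a clustering with at most $|L|+1$ cells. Building the clustering and finding the cell of a point both take time $\operatorname{poly}(d,\kappa,\Delta,1/w,1/\beta)$. For every set $I$ of at most $s$ groups,*
$$\mathbb P(\text{some group in }I\text{ is lost})\le\beta+\frac{Cb}{\Delta}\,s'\sqrt{\log\Big(1+\frac H{s'}\Big)},\qquad s'=\min(s,H).$$

The algorithm does not depend on $s$.

**Corollary 3.2.** *Let $\kappa\le1/w$. A clustering with $k+O(\kappa)$ cells can be computed with the following guarantees.*

*(a) If $\Delta\gtrsim\sqrt{\log1/w}+\log\kappa/\sqrt{\log\log\kappa}$, each group is recovered with probability at least $0.9$.*

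*(b) If $\Delta\gtrsim\sqrt{\log1/w}+\sqrt\kappa$, all groups are recovered simultaneously with probability at least $0.9$.*

*Both take time $(d/w)^{O(\log1/w)}$. For fixed $\eta\in(0,1]$ and $\Delta\ge C_\eta(w^{-\eta}+\sqrt\kappa)$, guarantee (b) is attained in time $(d/w)^{O(1/\eta)}$.*

*Proof.* Apply Theorem 3.1 to the list of Fact 2.3, with $\beta=0.01$, with $\kappa$ enlarged by a constant factor, and with $\Delta$ set to the stated lower bound. In (a), $\log(\Delta/r)\gtrsim\log\log\kappa$, so the main term for $s=1$ is
$$O\big(b\sqrt{\log\kappa}/\Delta\big)=O\big(\log\kappa/(\Delta\sqrt{\log\log\kappa})\big).$$
In (b), $\log(\Delta/r)\gtrsim\log\kappa$, so $b=O(1)$ and the main term for $s=\infty$ is $O(\kappa/\Delta^2)$. The same holds with $t=4\lceil1/\eta\rceil$, which gives the last claim. ∎

**Comparison with prior work.** The clustering guarantees of [2–6] require the outliers to be at most comparable to the smallest group. The guarantees of [1] allow any $\kappa$ but concern only the means. Several of these works turn a list into clusters by sending each point to its nearest list element. Doing so in place of our denoising stage would give $b\asymp\sqrt{\log\kappa}$, and hence separations $\log\kappa$ and $\sqrt{\kappa\log\kappa}$. Denoising closes the remaining gap to the lower bounds.

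### 3.2 Information-theoretic lower bounds and optimality

For $2\le\Delta\le\kappa$, put
$$\Phi_s=\frac{\bar s}{\Delta}\sqrt{\frac{\log\kappa}{\log\Delta}\cdot\log\frac{2\kappa}{\bar s\Delta}},\qquad\bar s=\min\Big(s,\frac\kappa\Delta\Big).$$

**Proposition 3.3** (Lower bounds). *There are universal constants $c,C_0>0$ such that:*

*(a) If $\Delta\le\sqrt{\log1/w}$, then $p_s=1$ for every $s$.*

*(b) If $\Delta\ge2$ and $C_0\Delta\le\kappa\le1/(2w)$, then $p_s\ge\min(1/8,\,c\,\Phi_s)$ for every $s$. This holds even if all weights lie in $[w,2w]$.*

The construction replaces the rod by the $m$-dimensional skeleton of a $d$-dimensional cube. Hiding groups anywhere on the skeleton costs mass $w\,2^{O(d)}\Delta^m$. We show that a hidden group is then lost with probability of order $\min(1,\sqrt{md}/\Delta)$. Against one group, the best choice is $d\asymp\log\kappa$ and $m\asymp\log\kappa/\log\Delta$.

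**Corollary 3.4** (Optimality). *Let $\kappa\le1/(2w)$ and let $C$ be a large universal constant. If $C\sqrt{\log1/w}\le\Delta\le\kappa/C$, then for every $s$,*
$$p_s(w,\kappa,\Delta)\asymp\min(1,\Phi_s).$$
*Moreover, the thresholds $\Delta_s^*=\inf\{\Delta:p_s\le0.1\}$ satisfy*
$$\Delta_1^*\asymp\sqrt{\log1/w}+\frac{\log\kappa}{\sqrt{\log\log\kappa}},\qquad\Delta_\infty^*\asymp\sqrt{\log1/w}+\sqrt\kappa.$$

## 4 Algorithm sketch

Set $\rho=\Delta/300$. Ties are broken by a fixed rule.

> **Algorithm 1.** *Input:* $L,r,\kappa,w,\Delta,\beta$ and samples from $\mathcal X$. *Output:* a labeling $\mathbb R^d\to L\cup\{\bot\}$.
>
> 1. **Isolate.** Let $L'$ consist of the elements of $L$ that have another element within $\Delta/4$. If the element of $L$ nearest to $x$ is not in $L'$, label $x$ by it. Let $U$ be the set of all other $x$.
> 2. **Denoise.** Build the map $\hat T$ of Section 4.1 from $L'$.
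> 3. **Link.** Draw $n\asymp w^{-1}\log\frac1{w\beta}$ samples and apply $\hat T$ to those in $U$. Call an image *dense* if at least $wn/2$ images lie within $2b$ of it. Choose a maximal set of dense images at mutual distance more than $4b$, called *sites*. Join sites at distance at most $14b$. A connected component is *short* if its Euclidean diameter is at most $10\rho$, and *long* otherwise.
> 4. **Round.** Give each site an *anchor*. All sites of a short component use one fixed site of that component. Among the sites of long components, choose a maximal set $\mathcal C$ at mutual distance more than $10\rho$. Map these sites to anchors in $\mathcal C$ by Lemma A.3, with $\tau=10\rho$ and $\theta=b/\Delta$.
> 5. **Label.** For $x\in U$, output $\bot$ if no site is within $6b$ of $\hat T(x)$. Otherwise take the nearest site, and output the element of $L$ nearest to its anchor.

### 4.1 Denoising stage: trading bias for variance

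Step 1 leaves at most $2\kappa$ list elements, so the later stages do not pay for $k$. The chance of cutting a group depends on its spread, while moving the whole group by a small fraction of $\Delta$ is harmless. We therefore want an estimator of the mean with small variance, and we can accept a large bias.

For $\gamma\in(0,1]$ and $g\sim\mathcal N(0,I_d)$, define
$$\hat c_\gamma(z)=\frac{\sum_{c\in L'}c\,e^{-\gamma\|z-c\|^2/2}}{\sum_{c\in L'}e^{-\gamma\|z-c\|^2/2}},\qquad T_\gamma(x)=\mathbb E_g\,\hat c_\gamma\big(x+\sqrt{1/\gamma-1}\,g\big).$$
We average over scales:
$$T=\frac1{\log(\Delta/r)}\int_{\gamma_0}^{\gamma_1}T_\gamma\,\frac{d\gamma}\gamma,\qquad\gamma_0=\frac{\log\kappa}{r\Delta},\qquad\gamma_1=\frac{\log\kappa}{r^2}.$$
On any group, the variances at all scales together integrate to $O(\log\kappa)$. The average therefore has variance $O(\log\kappa/\log(\Delta/r))$.

The algorithm uses a Monte Carlo version of $T$. It draws $M=\lceil200\rho^2/(w^2\beta)\rceil$ independent pairs $(\gamma,g)$ once, with $\gamma$ log-uniform on $[\gamma_0,\gamma_1]$. Then $\hat T(x)$ is the average of $\hat c_\gamma(x+\sqrt{1/\gamma-1}\,g)$ over these pairs.

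### 4.2 Linking and rounding stages: cutting long bridges

After denoising, most of a group is assigned to sites in one component. Short components are kept whole. Near each point of $\mathcal C$, a long component must contain $\Omega(\Delta/b)$ sites made almost entirely of outliers. The adversary can afford $O(\kappa)$ such sites, which gives $|\mathcal C|\le H$.

Long components are cut at random. A group with $h$ points of $\mathcal C$ nearby is lost with probability $O(b\sqrt{\log(1+h)}/\Delta)$. Different groups have disjoint neighborhoods, so their values of $h$ sum to at most $H$. This local dependence makes one algorithm optimal for every $s$.

## 5 Related work

**List-decodable learning.** Charikar, Steinhardt and Valiant [7] gave efficient list-decodable estimators and already used padded decompositions, as a tool for refining estimates. Diakonikolas, Kane and Stewart [2] obtained the optimal Gaussian error. Our lower bound borrows from that line of work the idea of one distribution that dominates many candidate Gaussians. Balcan, Blum and Vempala [8] handle ambiguity by returning a list or a tree of clusterings. We quantify the cost of returning one.

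**Robust clustering of mixtures.** Separation near $\sqrt{\log k}$ was reached in quasi-polynomial time in [2, 9, 10]. Without outliers, polynomial time is possible at slightly larger separation or under a diameter condition [11, 12]. Jana, Yang and Kulkarni [5] attain the mislabeling rate $e^{-(1+o(1))\Delta^2/8}$ with fewer outliers than the smallest group. Both [5] and [6] note that more outliers can displace a group when exactly $k$ clusters are returned. Extra cells remove that obstruction, but not the one in Proposition 3.3.

**Random partitions.** Lipschitz decompositions were introduced by Bartal [13]. For $n$ Euclidean points the optimal parameter is $\Theta(\sqrt{\log n})$, by [14] and dimension reduction. Lemma A.3 is a local version of this bound, in the spirit of the local growth estimates in [15, 16]. It uses correlated sampling [17] in its exponential-clock form [18]. Keeping short components whole and partitioning a net of the others also appears in work on sum-of-radii clustering [19]. Our variance bound rests on the relation between information and estimation error [20], in Verdú's mismatched form [21]. We reprove the case we need.

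## 6 Discussion and future work

When outliers outnumber small groups, listing the means and partitioning the data are different problems. The first needs a longer list but no more separation. The second needs more separation, however many cells are allowed.

Our results are worst-case over $k$ and $d$, and we have not optimized constants. The hard instance for one group uses $\kappa^{\Omega(1)}$ groups in dimension $\Theta(\log\kappa)$, and we do not determine the thresholds for fewer groups or lower dimension. The running time in Corollary 3.2 is dominated by the list learner, so faster list learners give faster clustering. Finally, the denoising stage uses Gaussianity. The thresholds for the bounded-moment classes of [1] remain open.

## Appendix A. Guarantees for the individual stages

In Appendices A–C we work under the hypotheses of Theorem 3.1. Taking $C_1$ large ensures that $1\le r\le\rho/100$ and $b\le\rho/100$.

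**Lemma A.1** (Denoising). *With probability at least $1-\beta/2$ over $\hat T$, there are sets $R_i\subseteq\mathbb R^d$ with $P_i(R_i)\ge1-w/50$ such that each group $i$ is of one of two types.*

*(i) $R_i$ is disjoint from $U$, and all its points are labeled $c_i$.*

*(ii) $R_i\subseteq U$ and $\hat T(R_i)\subseteq B(\mu_i,\rho)$. Moreover, some $R_i^\circ\subseteq R_i$ with $P_i(R_i^\circ)\ge0.98$ is mapped by $\hat T$ into a ball of radius $b$.*

We call $R_i$ the *regular* points and $R_i^\circ$ the *core* points of group $i$.

**Lemma A.2** (Linking). *Condition on the event of Lemma A.1. With probability at least $1-\beta/2$ over the samples, $|\mathcal C|\le H$ and every core point $x$ has a site within $6b$ of $\hat T(x)$.*

**Lemma A.3** (Rounding). *Let $\mathcal C\subseteq\mathcal S\subset\mathbb R^d$ be finite, with every point of $\mathcal S$ within $\tau$ of $\mathcal C$, and let $\theta>0$. In time $\operatorname{poly}(d,|\mathcal S|,1/\theta)$ one can sample a map $\alpha:\mathcal S\to\mathcal C$ such that always $\|\alpha(y)-y\|\le4\tau$ and, whenever $\|y-y'\|\le\tau$,*
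$$\mathbb P\big(\alpha(y)\ne\alpha(y')\big)\le\theta+144\,\frac{\|y-y'\|}\tau\sqrt{\log\big(1+|\mathcal C\cap B(y,13\tau)|\big)}.$$

## Appendix B. Proof of Theorem 3.1

Condition on the events of Lemmas A.1 and A.2. Only the rounding is still random.

**(i) Cells do not mix groups.** Let $x\in R_i$ have a label other than $\bot$. If $i$ has type (i), the label is $c_i$. If it has type (ii), the site of $x$ is within $\rho+6b\le2\rho$ of $\mu_i$, so its anchor is within $42\rho$ of $\mu_i$. The label is at least as close to the anchor as $c_i$ is. It is therefore within $84\rho+r<\Delta/2$ of $\mu_i$.

Hence each cell other than $\bot$ meets at most one set $R_i$. If a cell $A$ meets $R_i$, then
$$\sum_{j\ne i}w_jP_j(A)\le\sum_jw_j\big(1-P_j(R_j)\big)\le w/50.$$
So group $i$ is recovered as soon as one label other than $\bot$ receives $0.9$ of its mass. In particular, groups of type (i) are recovered.

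**(ii) Groups are rarely split.** Let $i$ have type (ii). The sites of its core points are within $2b+12b=14b$ of one another, so they lie in one component. If that component is short, they share an anchor and the group is recovered.

Suppose it is long. Fix one of these sites $y$, and put $h_i=|\mathcal C\cap B(\mu_i,132\rho)|$. Then $h_i\ge|\mathcal C\cap B(y,13\tau)|\ge1$. By Lemma A.3, the expected $P_i$-mass of core points whose anchor differs from $\alpha(y)$ is $O(b\sqrt{\log(1+h_i)}/\Delta)$. The group is recovered unless this mass exceeds $0.08$. By Markov's inequality,
$$\mathbb P(\text{group }i\text{ is lost})\lesssim\frac b\Delta\sqrt{\log(1+h_i)}.$$

**(iii) Summing over groups.** The balls $B(\mu_i,132\rho)$ are disjoint, so $\sum_ih_i\le H$. The number $u$ of groups in $I$ that lie in long components is thus at most $s'$. By concavity, their terms $\sqrt{\log(1+h_i)}$ sum to at most $u\sqrt{\log(1+H/u)}$. This expression increases with $u$, which proves the bound. The running time follows from the values of $M$ and $n$ and from Lemma A.3. ∎

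## Appendix C. Proofs of the stage guarantees

### C.1 Proof of Lemma A.1

**Isolation.** Representatives are more than $\Delta/2$ apart. Each of the at most $\kappa$ other elements of $L$ is thus within $\Delta/4$ of at most one representative. Hence $|L'|\le2\kappa\le\kappa^2$.

Let $r_1=\sqrt{2\log(100|L|/w)}$ and $r_2=r+r_1$. Since $|L|\le1/w+\kappa$, we have $r_2\lesssim\Delta/C_1$. Call $x$ *typical* for group $i$ if
$$\langle x-\mu_i,c-c_i\rangle\le r_1\|c-c_i\|\quad\text{for all }c\in L.$$
By a union bound, typical points have $P_i$-mass at least $1-w/100$. For typical $x$ and $D=\|c-c_i\|$,
$$\|x-c\|^2-\|x-c_i\|^2\ge D^2-2r_2D.\tag{C.1}$$
So the element nearest to $x$ is within $2r_2\le\Delta/4$ of $c_i$. Either it equals $c_i$, or both lie in $L'$.

If $c_i\notin L'$, type (i) therefore holds with $R_i$ the set of typical points. From now on assume $c_i\in L'$. Then all typical points lie in $U$.

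**Bias.** Fix a typical $x$ and $\gamma\in[\gamma_0,\gamma_1]$, and let $z=x+\sqrt{1/\gamma-1}\,g$. Put $\xi=\frac\gamma2(\|z-c\|^2-\|z-c_i\|^2)$. The weight of $c$ in $\hat c_\gamma(z)$ is at most $\min(1,e^{-\xi})\le e^{-\xi/2}$. By (C.1) and the Gaussian moment generating function, for $D\ge8r_2$,
$$\mathbb E_g\,e^{-\xi/2}\le\exp\Big(-\frac{\gamma D^2}4+\frac{\gamma r_2D}2+\frac{\gamma D^2}8\Big)\le e^{-\gamma D^2/16}.$$
Jensen's inequality and integration of this tail give
$$\mathbb E_g\|\hat c_\gamma(z)-c_i\|^2\le64r_2^2+\int_0^\infty\min\big(1,|L'|e^{-\gamma u/16}\big)\,du=64r_2^2+\frac{16(1+\log|L'|)}\gamma.$$
The right side is at most $64r_2^2+48r\Delta$. For large $C_1$ we conclude that
$$\mathbb E_g\|\hat c_\gamma(z)-\mu_i\|^2\le\rho^2/4,\qquad\text{and so}\qquad\|T(x)-\mu_i\|\le\rho/2.\tag{C.2}$$

**Variance.** Let $X\sim P_i$ and $e(\gamma)=\mathbb E\|\hat c_\gamma(\mu_i+g/\sqrt\gamma)-\mu_i\|^2$. Write $X=\mu_i+g_0$. Then
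$$X+\sqrt{1/\gamma-1}\,g=\mu_i+g_1/\sqrt\gamma,\qquad g_1=\sqrt\gamma\,g_0+\sqrt{1-\gamma}\,g.$$
Taking the conditional expectation of a function of $g_1$ given $g_0$ multiplies its degree-$j$ Hermite part by $\gamma^{j/2}$. Therefore
$$\operatorname{Var}T_\gamma(X)\le\gamma\,e(\gamma).\tag{C.3}$$

To integrate $e$, put $u_c=c-\mu_i$ and
$$F(\gamma)=\mathbb E\log\sum_{c\in L'}\exp\Big(\sqrt\gamma\,\langle g,u_c\rangle-\frac\gamma2\|u_c\|^2\Big).$$
Let $[\,\cdot\,]$ denote the average over $c$ with weights proportional to the summands. Then $[u]=\hat c_\gamma(\mu_i+g/\sqrt\gamma)-\mu_i$. Gaussian integration by parts gives $\mathbb E\langle g,[u]\rangle=\sqrt\gamma\,\mathbb E\big([\|u\|^2]-\|[u]\|^2\big)$. Hence
$$F'(\gamma)=\frac{\mathbb E\langle g,[u]\rangle}{2\sqrt\gamma}-\frac12\mathbb E[\|u\|^2]=-\frac12e(\gamma).$$
We have $F(0)=\log|L'|$, and keeping only the summand of $c_i$ gives $F(\gamma_1)\ge-\gamma_1r^2/2$. So
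$$\int_0^{\gamma_1}e(\gamma)\,d\gamma\le2\log|L'|+\gamma_1r^2\le5\log\kappa.$$
By convexity of the variance and (C.3),
$$\operatorname{Var}T(X)\le\frac{5\log\kappa}{\log(\Delta/r)}=\frac{(b-1)^2}{100}.\tag{C.4}$$

**Sampling error.** By (C.2), $\mathbb E\|\hat T(x)-T(x)\|^2\le\rho^2/M$ for typical $x$. Apply Markov's inequality and a union bound over the $k\le1/w$ groups. Except with probability $100\rho^2/(Mw^2)\le\beta/2$, the typical points with $\|\hat T(x)-T(x)\|>1$ have $P_i$-mass at most $w/100$ for every such group $i$.

Let $R_i$ be the remaining typical points. By (C.2), $\hat T(R_i)\subseteq B(\mu_i,\rho)$. Let $R_i^\circ$ consist of the $x\in R_i$ with $\|T(x)-\mathbb ET(X)\|\le b-1$. By (C.4) and Chebyshev's inequality, $P_i(R_i^\circ)\ge1-0.01-w/50\ge0.98$. Its image under $\hat T$ lies in $B(\mathbb ET(X),b)$. ∎

### C.2 Proof of Lemma A.2

Call a sample *bad* if it is an outlier or is not regular for its own group. This has probability at most $\kappa w+w/50$. By Chernoff bounds, with probability at least $1-\beta/2$ there are at most $2\kappa wn$ bad samples, and each group of type (ii) has at least $wn/2$ core samples. Assume both.

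The image of a core sample is dense, so by maximality it is within $4b$ of a site. The image of every core point of that group is then within $6b$ of this site.

Call a site *spurious* if it is farther than $\rho+2b$ from every mean. All images within $2b$ of a spurious site come from bad samples. The balls of radius $2b$ around sites are disjoint, and each contains at least $wn/2$ images. Hence there are at most $4\kappa$ spurious sites.

Fix $c\in\mathcal C$. Its component contains a path from $c$ to a site at distance more than $5\rho$, with steps of length at most $14b$. So each interval $(14b(l-1),14bl]$ with $1\le l\le5\rho/(14b)$ contains the distance from $c$ to some site.

The non-spurious sites in $B(c,5\rho)$ are all near the same mean, because $2(6\rho+2b)<\Delta$. Their distances from $c$ therefore lie in one interval of length $2\rho+4b$. The number of spurious sites in $B(c,5\rho)$ is thus at least
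$$\Big(\frac{5\rho}{14b}-1\Big)-\Big(\frac{2\rho+4b}{14b}+2\Big)\ge\frac\rho{7b}.$$
These balls are disjoint for distinct $c\in\mathcal C$. Therefore $|\mathcal C|\le28\kappa b/\rho=H$. ∎

### C.3 Proof of Lemma A.3

Rescale so that $\tau=1$. We assign each $y\in\mathcal S$ a weight vector on $\mathcal C$ and then sample from these vectors in a correlated way.

**Weights at one scale.** Let $\psi(t)=\min(1,(4-t)_+)$. For $c\in\mathcal C$, let $V_c$ be the set of points strictly closer to $c$ than to every other point of $\mathcal C\cap B(c,9)$. For $j=0,1,\dots$ define
$$q_y^j(c)=\psi(\|y-c\|)\;\mathbb P(y+2^{-j}g\in V_c),\qquad Z_j(y)=\|q_y^j\|_1.$$

Fix $y,y'$ with $\delta=\|y-y'\|\le1$, and let $h=|\mathcal C\cap B(y,13)|$. The points of $\mathcal C$ in $B(y,4)\cup B(y',4)$ are within $9$ of one another, so their sets $V_c$ are disjoint. The $L^1$ distance between $\mathcal N(y,4^{-j}I)$ and $\mathcal N(y',4^{-j}I)$ is at most $2^j\delta$, and $\psi$ is $1$-Lipschitz. Hence $Z_j\le1$ and
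$$\|q_y^j-q_{y'}^j\|_1\le\delta+2^j\delta\le2^{j+1}\delta.\tag{C.5}$$

Take $c_0\in\mathcal C$ within $1$ of $y$. If $\|c-y\|>3$, the bisector of $c$ and $c_0$ is at distance at least $(\|c-y\|-\|c_0-y\|)/2\ge1$ from $y$. So $z=y+2^{-j}g$ is closer to $c$ than to $c_0$ with probability at most $\frac12e^{-4^j/2}$.

Let $c^*$ be the point of $\mathcal C\cap B(y,12)$ nearest to $z$. If $\|c^*-y\|\le3$, then $\psi(\|y-c^*\|)=1$ and almost surely $z\in V_{c^*}$. Thus $Z_j(y)\ge1-\frac h2e^{-4^j/2}$. The same bound holds for $y'$, since $B(y',12)\subseteq B(y,13)$.

Let $J\ge0$ be the least integer with $4^J\ge2\log h$. Then $Z_J(y)$ and $Z_J(y')$ are at least $1/2$, and $2^J\le3\sqrt{\log(1+h)}$.

**Combining scales.** Put
$$\lambda_j(y)=\Big(\frac12-\sum_{l<j}Z_l(y)\Big)_+,\qquad q_y=\sum_j\lambda_j(y)\,q_y^j.$$
This definition does not involve $J$, but the terms with $j>J$ vanish at both $y$ and $y'$. The mass $\|q_y\|_1=\sum_j\lambda_jZ_j$ is a left Riemann sum of the decreasing function $(\frac12-u)_+$ over an interval containing $[0,\frac12]$. It is therefore at least $1/8$. By (C.5), $|\lambda_j(y)-\lambda_j(y')|\le2^{j+1}\delta$. Hence
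$$\|q_y-q_{y'}\|_1\le\sum_{j\le J}(2^{j+1}+2^j)\delta\le6\cdot2^J\delta.$$

**Correlated sampling.** Draw independent standard exponentials $(E_c)_{c\in\mathcal C}$, and let $\alpha(y)$ minimize $E_c/q_y(c)$. Since $q_y$ is supported in $B(y,4)$, so is $\alpha(y)$. Write $q=q_y$ and $q'=q_{y'}$. For $c$ in both supports,
$$\mathbb P\big(\alpha(y)=\alpha(y')=c\big)=\Big(\sum_{c'}\max\Big(\frac{q(c')}{q(c)},\frac{q'(c')}{q'(c)}\Big)\Big)^{-1}\ge\frac{\min(q(c),q'(c))}{\sum_{c'}\max(q(c'),q'(c'))}.$$
Summing over $c$ gives $\mathbb P(\alpha(y)\ne\alpha(y'))\le\|q-q'\|_1/\|q\|_1\le48\cdot2^J\delta$, as required.

**Computation.** Only polynomially many probabilities $\mathbb P(y+2^{-j}g\in V_c)$ are involved. Estimate them all by sampling, to accuracy $\theta/\operatorname{poly}(|\mathcal S|)$ with failure probability $\theta/2$. The estimated weights are still supported in $B(y,4)$, and we use the nearest point of $\mathcal C$ if they vanish. The last bound increases by at most $\theta$. ∎

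## Appendix D. Proof of Proposition 3.3

For part (a), take no outliers and two groups of weights $w$ and $1-w$ at distance $\Delta$. By Cauchy–Schwarz, $P_1(A)^2\le e^{\Delta^2}P_2(A)$ for every $A$. So $P_1(A)\ge0.9$ implies $(1-w)P_2(A)\ge0.4w$, and the first group is always lost. The rest of this appendix proves part (b).

### D.1 Coloring the skeleton of a cube

Let $d\ge256$ be a multiple of $32$, let $1\le m\le d/2$ and $a>0$, and put $N=2^{d/32}$. A coordinate of $x\in[0,a]^d$ is *free* if it is not in $\{0,a\}$. Let $K$ be the set of points with at most $m$ free coordinates. Let $\nu_l$ be the uniform probability measure on the union of the $l$-dimensional faces. The *fiber* of $x$ is the discrete cube obtained by keeping its free coordinates and letting the others range over $\{0,a\}$.

We use the small-set expansion theorem [22, Section 9.5] in the following form. Let $x$ be uniform on a subset of density $\sigma$ of a discrete cube, and flip each coordinate independently with probability $\eta\le1/2$. Then the result stays in the subset with probability at most $\sigma^{\eta/(1-\eta)}\le\sigma^\eta$.

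**Lemma D.1.** *Color part of $K$ with countably many Borel color classes at mutual distance at least $2$. Let $Z$ be the uncolored set. Let $D$ be the set of colored points whose color occupies more than a $1/N$ fraction of their fiber. Then*
$$\nu_{m-1}(Z)+\tfrac12\nu_{m-1}(D)+\nu_m(Z)\ge\min\Big(\frac14,\frac{\sqrt m}{150a}\Big).$$

*Proof.* Assume that the first two terms sum to less than $1/4$. Draw $x\sim\nu_{m-1}$, and obtain $x'$ by flipping each non-free coordinate independently with probability $\eta=128/d$. Then $x'\sim\nu_{m-1}$.

Apply small-set expansion to each color in each fiber. The probability that $x\notin Z\cup D$ and $x'$ has the same color as $x$ is at most $N^{-\eta}=1/16$. So $x$ and $x'$ are both colored, with different colors, with probability at least
$$1-2\nu_{m-1}(Z)-\nu_{m-1}(D)-\tfrac1{16}\ge\tfrac7{16}.$$

Let $f=\min(1,\operatorname{dist}(\cdot,K\setminus Z))$, which is $1$-Lipschitz. Join $x$ to $x'$ by moving the flipped coordinates one at a time, in increasing order of index. This path stays in $K$. The open $1$-neighborhoods of the color classes are disjoint, so a path between two colors must leave their union. Along such a path $f$ goes from $0$ to $1$ and back. The variation $V$ of $f$ along the path therefore satisfies $\mathbb EV\ge7/8$.

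We now compute $\mathbb EV$. Each of the $d-m+1$ non-free coordinates moves with probability $\eta$. Just before its turn, the current point is uniform on the fiber, whether or not it moves. If the coordinate is chosen uniformly, a uniform point $y$ of its segment has law $\nu_m$, and the coordinate is uniform among the free coordinates of $y$. Hence
$$\mathbb EV=\eta(d-m+1)\,a\;\mathbb E_{y\sim\nu_m}\frac1m\sum_{i\text{ free}}|\partial_if(y)|.$$

By Rademacher's theorem, the restriction of $f$ to an $m$-face is differentiable almost everywhere, with gradient of Euclidean norm at most $1$. The sum above is thus at most $\sqrt m$. It is zero almost everywhere outside $Z$, because $f$ attains its minimum there. So $7/8\le128\,a\,\nu_m(Z)/\sqrt m$, which proves the lemma. ∎

### D.2 Hiding groups on one skeleton

Set $a=\Delta\sqrt{8/d}$, so that $1+a\le\Delta$. Let $\varphi_\mu$ be the density of $P_\mu=\mathcal N(\mu,I_d)$, and define
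$$G=w(N+1)\sup_{\mu\in K}\varphi_\mu.$$
For any $N+1$ means in $K$, the function $G$ dominates the sum of the corresponding groups of weight $w$.

Over one $m$-face, the supremum factorizes across coordinates and has integral $(1+a/\sqrt{2\pi})^m$. There are at most $3^d$ faces, and $N+1\le(4/3)^d$. Therefore
$$\int G\le w\,4^d\Delta^m.\tag{D.1}$$

Draw a *target* mean $\mu$ from $\frac12(\nu_{m-1}+\nu_m)$. Given $\mu$, draw $N$ *rival* means independently and uniformly from its fiber, conditioned on all $N+1$ means being $\Delta$-separated.

The conditioning event has probability at least $0.99$. Indeed, the fiber has dimension at least $d/2$. By Hoeffding's inequality, a given pair differs in fewer than $d/8$ coordinates with probability at most $e^{-d/16}$. Otherwise its distance is at least $a\sqrt{d/8}=\Delta$. There are at most $N^2$ pairs, and $N^2e^{-d/16}=(2/e)^{d/16}\le0.01$.

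Now fix any clustering. Color $\mu\in K$ by the cell $A$ if $P_\mu(A)\ge0.9$. Differently colored points satisfy
$$0.8\le\operatorname{TV}(P_\mu,P_{\mu'})\le\|\mu-\mu'\|/\sqrt{2\pi},$$
so they are at distance at least $2$.

An uncolored target is lost. So is a target that shares its color with a rival, since that cell contains mass at least $0.9w$ from the rival. If $\mu\in D$, some rival shares its color with probability at least $1-1/e-0.01\ge1/2$. By Lemma D.1, one of these two events occurs with probability at least
$$\pi=\min\Big(\frac18,\frac{\sqrt{md}}{850\Delta}\Big).$$

### D.3 Several skeletons and the choice of parameters

Let $j=\min(s,\lfloor\kappa/(C_0\Delta)\rfloor)$ and $\Lambda=\log\frac\kappa{j\Delta}\ge\log C_0$. Let $d$ be the largest multiple of $32$ with $4^d\le e^{\Lambda/2}$. For large $C_0$ we have $d\ge256$ and $d\asymp\Lambda$. Put
$$m=\min\Big(\frac d2,\ 1+\Big\lfloor\frac\Lambda{2\log\Delta}\Big\rfloor\Big).$$
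By (D.1), $j\int G\le jw\Delta e^\Lambda=\kappa w\le1/2$.

Let $\mathcal X$ consist of $j$ translates of $G$ that are far apart, together with fixed distant groups that carry the remaining mass and have weights in $[w,2w]$. Choose a target and its rivals independently in each translate, and declare the rest of the translates to be outliers. Every choice is a valid instance of (2.1), with the same $k$ and the same distribution $\mathcal X$.

The output of any algorithm is therefore independent of these choices. Given the output, the events of Section D.2 are independent across translates. Taking $I$ to be the $j$ targets gives
$$p_s\ge1-(1-\pi)^j\ge\max\Big(\pi,\frac{\min(1,j\pi)}2\Big)\ge\min\Big(\frac18,\frac{j\sqrt{md}}{1700\Delta}\Big).$$

If $j>\sqrt\kappa$, then $j/\Delta\ge C_0j^2/\kappa\ge C_0$, and the bound equals $1/8$. Otherwise
$$m\gtrsim1+\frac\Lambda{\log\Delta}=\frac{\log(\kappa/j)}{\log\Delta}\ge\frac{\log\kappa}{2\log\Delta}.$$
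Also $j\asymp\bar s$ and $d\gtrsim\log\frac{2\kappa}{\bar s\Delta}$. Hence $j\sqrt{md}/\Delta\gtrsim\Phi_s$. ∎

## Appendix E. Proof of Corollary 3.4

**Amplifying the list learner.** We first make the failure probability in Fact 2.3 arbitrarily small. Suppose that one run gives an $(r,\kappa')$-list with probability $0.99$, where $6r<\Delta$. Among $n$ independent runs, at least $0.9n$ succeed with probability $1-e^{-\Omega(n)}$. Assume that they do.

Say that two points are *near* if they are within $2r$. Call a listed point *popular* if it is near an element of at least $0.9n$ of the lists. Keep a maximal set of popular points at mutual distance more than $4r$. Representatives in successful lists are popular, so each mean is within $5r$ of a kept point.

Each list element is near at most one kept point, and each kept point is near elements of at least $0.8n$ successful lists. The representatives near a given kept point all belong to one group. So at most $k$ kept points are near more than $n/2$ representatives. Every other kept point is near at least $0.3n$ of the at most $\kappa'n$ non-representatives in successful lists. The kept points therefore form a $(5r,4\kappa')$-list.

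Letting $n\to\infty$ and $\beta\to0$, we see that $p_s$ is at most the main term of Theorem 3.1, with $r\asymp\sqrt{\log\kappa}$ and $\kappa$ enlarged by a constant factor.

**The formula for $p_s$.** The lower bound is Proposition 3.3(b). For the upper bound we may assume $\Phi_s\le1$. Since $\Phi_s$ is nondecreasing in $s$, also $\Phi_1\le1$. In the stated range $\kappa$ is large, so this forces $\Delta\ge(\log\kappa)^{0.9}$. Hence $\log(\Delta/r)\asymp\log\Delta$ and $b\asymp\sqrt{\log\kappa/\log\Delta}$.

If $\Delta\ge\kappa^{1/4}$, then $b\asymp1$, $H\asymp\kappa/\Delta$ and $s'\asymp\bar s$. The main term is then $O(\Phi_s)$.

If $\Delta<\kappa^{1/4}$, then $\Phi_s\le1$ gives $\bar s\le\Delta<\kappa/\Delta$, so $\bar s=s$. Thus
$$\log\frac{2\kappa}{s\Delta}\ge\frac12\log\kappa\gtrsim\log(1+H),$$
and the main term is again $O(\Phi_s)$.

**The thresholds.** The upper bounds are Corollary 3.2. Note that $p_s$ is nonincreasing in $\Delta$. Proposition 3.3(a) gives $\Delta_s^*\ge\sqrt{\log1/w}$, which suffices when $\kappa$ is bounded.

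Let $c'>0$ be a small constant and let $\kappa$ be large. At $\Delta=c'\log\kappa/\sqrt{\log\log\kappa}$ we have $\Phi_1\gtrsim1/c'$. At $\Delta=c'\sqrt\kappa$ we have $\Phi_\infty\gtrsim1/c'^2$. In both cases Proposition 3.3(b) gives failure probability at least $1/8>0.1$. ∎
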